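# A Short Proof that the Randomized QLP Decomposition Is Rank-Revealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rand-QLP algorithm of Kaloorazi, Liu, Chen and de Lamare factors a matrix as $A=QLP^T$ by random sampling and unpivoted QR decompositions. Their main theorem shows that the diagonal blocks of $L$ reveal the numerical rank of $A$. We derive this theorem from a single matrix identity. Multiplying the identity by the leading right singular vectors of $A$ bounds the leading block, and multiplying it by the trailing columns of $P$ bounds the trailing block. The only tools are the Pythagorean theorem and the product inequality for singular values. No spectral gap is assumed, and the constant for the trailing block is smaller than the original one. The same identity controls every singular value of the trailing block and recovers the accompanying bounds on subspaces and low-rank approximations.

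**Keywords:** Singular value decomposition, QLP decomposition, rank-revealing decomposition, randomized sampling, subspace iteration.

## 1. Introduction

A rank-revealing decomposition displays the large and the small singular values of a matrix in separate blocks of a triangular factor. It can replace the singular value decomposition (SVD) in rank determination, least squares and low-rank approximation. Classical algorithms obtain this separation by pivoting, which is costly on parallel machines. Kaloorazi, Liu, Chen and de Lamare [1] obtain it from a random sample instead. The main guarantee for their algorithm, Rand-QLP, is [1, Theorem 1]. It has one bound for each diagonal block, and each bound is proved by its own computation of an orthogonal projector.

### 1.1. Contributions

This paper proves both bounds from one identity, equation (12) below. The complete argument is in Section 7.1 and uses no result on randomized or rank-revealing algorithms. In particular, it never determines the subspace spanned by the leading columns of $P$, whose analysis is the longest part of the original proof.

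A few more lines give the other two theorems of [1], as well as two-sided bounds on all singular values of the trailing block.

One point in the original statement needs correcting. It calls the estimates $\widehat\sigma_i$ the diagonals of $L$, whereas the text introducing it and its proof concern the singular values of the leading block. We prove the theorem for these singular values. Section 5 shows that it is false for the diagonal entries, and Corollary 1 gives a valid bound for them.

### 1.2. Organization

Section 2 fixes notation and surveys earlier arguments. Section 3 recalls the algorithm and explains the idea of the proof. Section 4 states the bounds and compares the proofs, Section 5 works out an example, and Section 6 concludes. The proofs are collected in the appendix.

## 2. Related Work

Let $A\in\mathbb R^{m\times n}$ with $m\ge n$, and fix $1\le k<n$. We split a thin SVD of $A$ after the $k$th singular value:

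$$
A=U\Sigma V^T=U_k\Sigma_kV_k^T+U_\perp\Sigma_\perp V_\perp^T. \tag{1}
$$

Here $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, $\Sigma_\perp=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n$. We write $\mathcal R(\cdot)$ for the range, $\|\cdot\|$ for the $\ell_2$-norm, and $\sigma_i(M)$ for the $i$th largest singular value of $M$.

The QLP decomposition is due to Stewart [2]. Huckaby and Chan [3] bounded the singular values of its diagonal blocks in the presence of a gap. Randomized unpivoted relatives include the URV decomposition of Demmel, Dumitriu and Holtz [4] and PowerURV of Gopal and Martinsson [5].

Rand-QLP is a form of subspace iteration. A classical device in that subject is to choose a basis of the iterated subspace whose leading block, in singular vector coordinates, is the identity. It appears in Saad [6, Chapter 5], in Halko, Martinsson and Tropp [7, Section 9], in Gu [8, Section 4.1] and in [1]. We use it too.

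For the leading block, the closest earlier argument is Gu's [8, Lemma 4.2 and Theorem 4.3]. He takes a QR decomposition of the normalized basis and obtains singular value bounds of the form (5) below. Our treatment of this block can be viewed as his argument with the QR decomposition removed. Saibaba [9, Theorems 1 and 9] gives another proof of such bounds, together with bounds on canonical angles.

For the trailing block, one can apply the structural residual bound of [7, Theorem 9.1]. Bounds of that type have a short proof by a trial approximation and the Pythagorean theorem, as in Boutsidis, Drineas and Magdon-Ismail [10]. The square-root constant in (6) below is therefore not new. Once the leading columns of $P$ are identified with a step of subspace iteration on $A^T$, it follows from [9, Theorem 8].

A further line of work, going back to Hong and Pan [11], bounds triangular blocks through the smallest singular value of a corner of an orthogonal matrix. See [4, 12] for randomized URV decompositions, Sorensen and Embree [13] for a treatment by oblique projection, and Armstrong, Buzali and Damle [14] for a formulation in angles. Our formula (13) can be read as an oblique projection in the spirit of [13].

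## 3. The Rand-QLP Algorithm

### 3.1. Description

Rand-QLP draws a standard Gaussian matrix $\Omega\in\mathbb R^{m\times n}$ and computes three unpivoted QR decompositions:

$$
A^T\Omega=\bar Q\bar R,\qquad A\bar Q=QR,\qquad A^TQ=PL^T. \tag{2}
$$

The matrices $\bar Q,P\in\mathbb R^{n\times n}$ are orthogonal, and $Q\in\mathbb R^{m\times n}$ has orthonormal columns. The factors $\bar R$, $R$ and $L^T$ are upper triangular and may be singular.

Since $A=QR\bar Q^T$, we have $A=QQ^TA=QLP^T$. Splitting after $k$ columns,

$$
A=\begin{bmatrix}Q_1&Q_2\end{bmatrix}
\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix}
\begin{bmatrix}P_1&P_2\end{bmatrix}^T. \tag{3}
$$

Let $\Omega_1$ consist of the first $k$ columns of $\Omega$. We need three facts about the output:

$$
\mathcal R(AA^T\Omega_1)\subseteq\mathcal R(Q_1),\qquad Q_1^TA=L_{11}P_1^T,\qquad AP_2=Q_2L_{22}. \tag{4}
$$

The first holds because $AA^T\Omega=Q(R\bar R)$ with $R\bar R$ upper triangular. The other two are read off from (3).

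### 3.2. Intuition

Sampling places a tilted copy $Y=U_k+U_\perp G$ of $U_k$ inside $\mathcal R(Q_1)$. The product $Y^TA$ can then be evaluated in two ways. The SVD shows that it maps $V_k$ to exactly $\Sigma_k$, whatever the tilt $G$. The QLP decomposition shows that it factors through $L_{11}$ and annihilates $P_2$.

Thus $\Sigma_k$ factors through $L_{11}$, so $L_{11}$ cannot be small. Also, $AP_2$ is orthogonal to $Y$, so it is determined by its component along $U_\perp$. Thus $L_{22}$ factors through $\Sigma_\perp$ and cannot be large. In both cases the loss is at most a factor $\sqrt{1+\|G\|^2}$.

## 4. Error Bounds and Comparison of Proofs

### 4.1. Error Bounds

Define

$$
\widetilde\Omega_1=U_k^T\Omega_1,\qquad
\widetilde\Omega_2=U_\perp^T\Omega_1,\qquad
t=\|\widetilde\Omega_2\widetilde\Omega_1^{-1}\|,\qquad
\psi_i=\frac{\sigma_{k+1}}{\sigma_i}.
$$

We assume only what these definitions require for $i\le k$, namely that $\sigma_k>0$ and that $\widetilde\Omega_1$ is invertible. The latter holds with probability one, since $\widetilde\Omega_1$ is a square standard Gaussian matrix.

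#### 4.1.1. Singular values

The following is [1, Theorem 1], with a sharper middle term in (6).

**Theorem 1.** *Let $A$ have the SVD (1) and the Rand-QLP decomposition (3), with $\sigma_k>0$ and $\widetilde\Omega_1$ invertible. Put $\widehat\sigma_i=\sigma_i(L_{11})$. Then*

$$
\sigma_i\ \ge\ \widehat\sigma_i\ \ge\ \frac{\sigma_i}{\sqrt{1+\psi_i^4t^2}},\qquad i=1,\dots,k, \tag{5}
$$

$$
\|L_{22}\|\ \le\ \sqrt{1+\psi_k^4t^2}\;\sigma_{k+1}\ \le\ (1+\psi_k^2t)\,\sigma_{k+1}. \tag{6}
$$

*Proof.* See Section 7.1.

For the remaining singular values, [1] turns to a separate perturbation result that requires $\|L_{22}\|<\sigma_k(L_{11})$. Our proof reaches them without that condition.

**Corollary 1.** *Under the hypotheses of Theorem 1, for $j=1,\dots,n-k$,*

$$
\sigma_{k+j}\ \le\ \sigma_j(L_{22})\ \le\ \sigma_{k+j}\sqrt{1+(\sigma_{k+j}/\sigma_k)^4t^2}. \tag{7}
$$

*Suppose these hypotheses hold at every split $k=1,\dots,n-1$. Let $\gamma_k$ be the value of $\sqrt{1+\psi_k^4t^2}$ at the split $k$, and put $\gamma_0=\gamma_n=1$. Then the diagonal entries of $L$ satisfy*

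$$
\sigma_i/\gamma_i\ \le\ |\ell_{ii}|\ \le\ \gamma_{i-1}\sigma_i,\qquad i=1,\dots,n. \tag{8}
$$

*Proof.* See Section 7.2.

#### 4.1.2. Distance between subspaces

The four distances studied in [1] are measured by the following quantities (see [15, Theorem 2.6.1]):

$$
\begin{aligned}
\sin\theta_Q&=\|U_k^T(I-Q_1Q_1^T)\|,&\qquad \sin\phi_Q&=\|U_k^TQ_2\|,\\
\sin\theta_P&=\|V_k^T(I-P_1P_1^T)\|,& \sin\phi_P&=\|V_k^TP_2\|.
\end{aligned}
$$

The formula for $\sin\phi_Q$ is the one used in the appendix of [1]. It is the distance between $\mathcal R(U_\perp)$ and $\mathcal R(Q_2)$ whenever $\mathcal R(U)=\mathcal R(Q)$. This is automatic if $m=n$ or $\sigma_n>0$, and otherwise holds for a suitable choice of the SVD.

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$
\sin\theta_Q,\ \sin\phi_Q\le\frac{\psi_k^2t}{\sqrt{1+\psi_k^4t^2}},\qquad
\sin\theta_P,\ \sin\phi_P\le\frac{\psi_k^3t}{\sqrt{1+\psi_k^6t^2}}.
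$$

*Proof.* See Section 7.3.

This contains [1, Theorem 2] in the form derived in that paper's appendix. (Its displayed statement has an extra square in two numerators.)

#### 4.1.3. Rank-$k$ approximation error

The last result is [1, Theorem 3].

**Theorem 3.** *Under the hypotheses of Theorem 1, for $\rho\in\{2,F\}$,*

$$
\begin{aligned}
\|(I-Q_1Q_1^T)A\|_\rho&\le\|\Sigma_\perp\|_\rho+\psi_k^2t\,\|A\|_\rho,\\
\|A(I-P_1P_1^T)\|_\rho&\le\|\Sigma_\perp\|_\rho+\psi_k^3t\,\|A\|_\rho.
\end{aligned}
$$

*Proof.* See Section 7.4.

### 4.2. Comparison of Proofs

The shortest earlier route we know to all of Theorem 1 has to be assembled from the literature. It adapts Gu's lemma [8] to the sample $AA^T\Omega_1$ to get (5). It then identifies $\mathcal R(P_1)$ with $\mathcal R(A^TAA^T\Omega_1)$ and applies the trial approximation argument of [10] to this second sample to get (6). The table compares that route, the original proof and ours.

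| Ingredient | Proof in [1] | Route through [8, 10] | Section 7.1 |
|---|---|---|---|
| Normalized samples | 2 | 2 | 1 |
| QR decompositions of these samples | 2 | 1 | 0 |
| Determination of $\mathcal R(P_1)$ | yes | yes | no |
| Block formulas for projectors | yes | no | no |
| Semidefinite order under inversion | yes | no | no |
| Comparison with a trial approximation | no | yes | no |

Another option is to combine a Hong–Pan inequality [11, 12] with a tangent estimate for $\mathcal R(Q_1)$. This gives (6) and the case $i=k$ of (5). Both ingredients then need their own proofs, and the individual ratios $\psi_i$ for $i<k$ need a further argument. In Section 7.1, all of these estimates come from two multiplications of one identity.

## 5. A Worked Example

The following example shows why $\widehat\sigma_i$ must denote a singular value of $L_{11}$. Take $A=\operatorname{diag}(2,1,0)$ and $k=2$. Then $\psi_1=\psi_2=0$, so (5) asserts that $\widehat\sigma_1=2$ and $\widehat\sigma_2=1$.

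Let $(\omega_1,\omega_2,\omega_3)^T$ be the first column of $\Omega$. The first column $q_1$ of $Q$ is parallel to $(4\omega_1,\omega_2,0)^T$. Hence, with probability one,

$$
\ell_{11}^2=\|A^Tq_1\|^2=\frac{64\omega_1^2+\omega_2^2}{16\omega_1^2+\omega_2^2}\in(1,4).
$$

By Theorem 1, $|\ell_{11}\ell_{22}|=|\det L_{11}|=2$. So $|\ell_{11}|$ and $|\ell_{22}|$ both lie strictly between $1$ and $2$. If the diagonal entries were used as $\widehat\sigma_i$, the lower bound in (5) would fail at $i=1$ and the upper bound at $i=2$.

## 6. Conclusion

The rank-revealing property of Rand-QLP follows from evaluating $Y^TA$ once by the SVD and once by the QLP decomposition. The resulting identity factors $\Sigma_k$ through $L_{11}$ and $L_{22}$ through $\Sigma_\perp$, and the bounds follow by taking norms of the outer factors. The argument covers rank-deficient matrices and repeated singular values without separate cases.

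## 7. Appendix

### 7.1. Proof of Theorem 1

We use two standard inequalities, valid for all matrices of compatible sizes:

$$
\sigma_i(XMZ)\le\|X\|\,\sigma_i(M)\,\|Z\|, \tag{9}
$$

$$
\|U_kM+U_\perp N\|^2\le\|M\|^2+\|N\|^2. \tag{10}
$$

The first is the product inequality [16, Theorem 3.3.16]. The second is the Pythagorean theorem applied to $U_kMx+U_\perp Nx$.

Put $G=\Sigma_\perp^2\widetilde\Omega_2\widetilde\Omega_1^{-1}\Sigma_k^{-2}$. Its first $i$ columns form a matrix of norm at most $\sigma_{k+1}^2\,t\,\sigma_i^{-2}=\psi_i^2t$. By (1),

$$
Y:=AA^T\Omega_1\,\widetilde\Omega_1^{-1}\Sigma_k^{-2}=U_k+U_\perp G. \tag{11}
$$

By (4), $Y^T=Y^TQ_1Q_1^T$ and $Q_1^TA=L_{11}P_1^T$. Evaluating $Y^TA$ in two ways therefore gives

$$
\boxed{\ \Sigma_kV_k^T+G^T\Sigma_\perp V_\perp^T=Y^TQ_1L_{11}P_1^T.\ } \tag{12}
$$

#### 7.1.1. Proof of equation (5)

Multiply (12) on the right by $V_k$:

$$
\Sigma_k=Y^TQ_1\,L_{11}\,P_1^TV_k.
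$$

Keep the first $i$ rows, and let $Y_i$ consist of the first $i$ columns of $Y$. The left side then has $i$th singular value $\sigma_i$, so (9) and (10) give

$$
\sigma_i\le\|Y_i\|\,\widehat\sigma_i\le\sqrt{1+\psi_i^4t^2}\;\widehat\sigma_i.
$$

The bound $\widehat\sigma_i\le\sigma_i$ is (9) applied to $L_{11}=Q_1^TAP_1$.

#### 7.1.2. Proof of equation (6)

Multiply (12) on the right by $P_2$ to get $\Sigma_kV_k^TP_2=-G^T\Sigma_\perp V_\perp^TP_2$. With (1) and (4), this gives

$$
Q_2L_{22}=AP_2=(U_\perp-U_kG^T)\,\Sigma_\perp\,V_\perp^TP_2. \tag{13}
$$

By (10), the first factor on the right has norm at most $\sqrt{1+\psi_k^4t^2}\le1+\psi_k^2t$. The other two factors have norms at most $\sigma_{k+1}$ and $1$. This proves (6) and completes the proof of Theorem 1. ∎

### 7.2. Proof of Corollary 1

We use Weyl's inequality [16, Theorem 3.3.16] in the following form: if $\operatorname{rank}(M-N)\le r$, then $\sigma_{r+j}(M)\le\sigma_j(N)$.

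The matrix $A-Q_2L_{22}P_2^T=AP_1P_1^T$ has rank at most $k$, which gives the lower bound in (7).

For the upper bound, let $D$ be $\Sigma_\perp$ with its first $j-1$ diagonal entries set to zero. Replacing $\Sigma_\perp$ by $D$ in (13), with $G$ fixed, is a change of rank at most $j-1$. Hence

$$
\sigma_j(L_{22})^2\le\|U_\perp D-U_kG^TD\|^2\le\|D\|^2+\|G^TD\|^2.
$$

Now $\|D\|=\sigma_{k+j}$ and $G^TD=\Sigma_k^{-2}(\widetilde\Omega_2\widetilde\Omega_1^{-1})^TD^3$. So $\|G^TD\|\le t\,\sigma_{k+j}^3/\sigma_k^2$, and (7) follows.

For (8), recall that the modulus of an eigenvalue of a square matrix lies between its extreme singular values. The entry $\ell_{ii}$ is an eigenvalue of the leading block at the split $i$, so (5) gives the lower bound. It is also an eigenvalue of the trailing block at the split $i-1$, so (6) gives the upper bound. At the splits $n$ and $0$ the block in question is $L$ itself, which has the singular values of $A$. ∎

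### 7.3. Proof of Theorem 2

Let $z$ be a unit vector orthogonal to $\mathcal R(Q_1)$, and put $a=U_k^Tz$, $b=U_\perp^Tz$ and $g=\psi_k^2t$. Since $Y^Tz=0$, equation (11) gives $a=-G^Tb$. Thus

$$
\|a\|^2\le g^2\|b\|^2\le g^2(1-\|a\|^2),
$$

so $\|a\|\le g/\sqrt{1+g^2}$. This bounds $\sin\theta_Q$ and $\sin\phi_Q$.

If instead $z$ is a unit vector orthogonal to $\mathcal R(P_1)$, then (12) gives

$$
V_k^Tz=-\Sigma_k^{-1}G^T\Sigma_\perp\,V_\perp^Tz.
$$

Since $\|\Sigma_k^{-1}G^T\Sigma_\perp\|\le\psi_k^3t$, the same calculation with $g=\psi_k^3t$ bounds $\sin\theta_P$ and $\sin\phi_P$. ∎

### 7.4. Proof of Theorem 3

This last step is the same as in [1]. Splitting $A$ as in (1) and using the triangle inequality,

$$
\begin{aligned}
\|(I-Q_1Q_1^T)A\|_\rho&\le\sin\theta_Q\,\|\Sigma_k\|_\rho+\|\Sigma_\perp\|_\rho,\\
\|A(I-P_1P_1^T)\|_\rho&\le\sin\theta_P\,\|\Sigma_k\|_\rho+\|\Sigma_\perp\|_\rho.
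\end{aligned}
$$

Theorem 2 and $\|\Sigma_k\|_\rho\le\|A\|_\rho$ finish the proof. ∎

## References

Numbered results in [1], [8] and [9] refer to the arXiv versions.

[1] M. F. Kaloorazi, K. Liu, J. Chen, R. C. de Lamare, An efficient randomized QLP algorithm for approximating the singular value decomposition, arXiv:2110.01011.

[2] G. W. Stewart, The QLP approximation to the singular value decomposition, SIAM J. Sci. Comput. 20 (1999) 1336–1348.

[3] D. A. Huckaby, T. F. Chan, On the convergence of Stewart's QLP algorithm for approximating the SVD, Numer. Algorithms 32 (2003) 287–316.

[4] J. Demmel, I. Dumitriu, O. Holtz, Fast linear algebra is stable, Numer. Math. 108 (2007) 59–91.

[5] A. Gopal, P.-G. Martinsson, The PowerURV algorithm for computing rank-revealing full factorizations, arXiv:1812.06007.

[6] Y. Saad, Numerical Methods for Large Eigenvalue Problems, revised ed., SIAM, 2011.

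[7] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217–288.

[8] M. Gu, Subspace iteration randomization and singular value problems, SIAM J. Sci. Comput. 37 (2015) A1139–A1173; arXiv:1408.2208.

[9] A. K. Saibaba, Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms, SIAM J. Matrix Anal. Appl. 40 (2019) 23–48; arXiv:1804.02614.

[10] C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, SIAM J. Comput. 43 (2014) 687–717.

[11] Y. P. Hong, C.-T. Pan, Rank-revealing QR factorizations and the singular value decomposition, Math. Comp. 58 (1992) 213–232.

[12] G. Ballard, J. Demmel, I. Dumitriu, A. Rusciano, A generalized randomized rank-revealing factorization, arXiv:1909.06524.

[13] D. C. Sorensen, M. Embree, A DEIM induced CUR factorization, SIAM J. Sci. Comput. 38 (2016) A1454–A1482.

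[14] R. Armstrong, A. Buzali, A. Damle, Structure-aware analyses and algorithms for interpolative decompositions, arXiv:2310.09452.

[15] G. H. Golub, C. F. Van Loan, Matrix Computations, 3rd ed., Johns Hopkins University Press, 1996.

[16] R. A. Horn, C. R. Johnson, Topics in Matrix Analysis, Cambridge University Press, 1991.
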